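# The Limits of Influence Opportunity Diagrams: Exact Criteria and Complexity Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite game forms in which each player moves once, in a fixed order, with a history-independent action set. Penalva and Ryall (2008) test whether two such forms can be empirically equivalent by comparing the skeletons and v-structures of their influence opportunity diagrams. That test can reject forms that generate exactly the same distributions, and their independence equivalence is not transitive. We determine the best possible replacements and show that they are computationally hard. First, with finite action sets left free, we characterize the pairs of diagrams that belong to empirically equivalent forms. Recognizing these pairs is NP-complete, and so is deciding whether a given arrow can be reversed. Second, we show that the equivalence relation generated by independence equivalence is described by one local rule for reversing arrows. Deciding this relation from the diagrams is PSPACE-complete, and exponentially many reversals may be needed.

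KEYWORDS: information structure, empirical equivalence, staged tree, Markov equivalence, computational complexity

## 1 Introduction

A researcher who observes the actions taken in a game would like to learn who could react to whom. Hypotheses of this kind are naturally stated as directed graphs. Penalva and Ryall (2008), hereafter PR, attach such a graph to a game form and call it the *influence opportunity diagram* (IOD). It has an arrow from $i$ to $k$ when $i$'s action can change the information set at which $k$ moves.

PR call two forms *empirically equivalent* if their behavior strategies generate the same distributions over action profiles. They call them *independence equivalent* if the distributions of each factorize according to the IOD of the other. Their Proposition 5 states that independence equivalence holds exactly when the IODs have the same skeleton and v-structures. This would give a quick necessary condition for empirical equivalence. Leonelli and Varando (2023, Proposition 1) assert the same necessary condition for staged trees.

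The condition is not necessary. Section 3 gives a four-player counterexample, which also shows that independence equivalence is not transitive. Our subject is how much of the diagram method can be recovered. We work in PR's class of finite forms with one move per player, a fixed order and history-independent action sets.

One repair is to compare two diagrams directly and declare them distinguishable only if no empirically equivalent forms have these diagrams. Proposition 1 gives the exact graphical criterion when action sets may be any finite sets. Proposition 2 shows that the criterion is NP-complete. It is also NP-complete to decide whether one specified arrow can be reversed, even in diagrams of degree at most six. For Bayesian networks, both questions take polynomial time.

A second repair keeps PR's aim of sorting forms into classes. It asks for the finest equivalence relation that depends only on IODs and never separates empirically equivalent forms. Proposition 3 shows that, on any fixed action space with at least two actions per player, this is the transitive closure of independence equivalence. It also shows that one local reversal rule generates the relation. This settles, for the repaired relation, the question about transformations that PR attribute to Dekel in their footnote 16.

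Our main lower bound is Proposition 4. Deciding the repaired relation from two diagrams is PSPACE-complete, and the shortest transformation between two $n$-player diagrams can have length $2^{\Omega(n)}$. Unless P = PSPACE, every polynomial-time classification of IODs therefore either separates some empirically equivalent forms or discards valid distinctions.

Section 2 reviews earlier work and Section 3 presents the example. Sections 4 and 5 contain definitions and two lemmas. The main results are in Section 6, and Sections 7 and 8 discuss their scope. Proofs are in the appendices.

## 2 Related literature

PR's game forms are the variable-compatible case of the staged trees of Smith and Anderson (2008). The IOD is the *minimal DAG* of Varando, Carli and Leonelli (2021), which Leonelli (2026) takes as the basis for causal discovery. Our results apply to that graph without change.

Several papers decide equivalence when both information structures are given in full. Görgen and Smith (2018) use tree operations in the spirit of Thompson (1952). Duarte, Marigliano and Sturmfels (2021, Corollary 16) compare maximum likelihood estimators, and Duarte and Solus (2021) treat the subclass of CStrees.

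The closest work is Pensar et al. (2015), on labeled DAGs. They show that equivalent models share a skeleton, and they compare models through one graph per joint outcome. Their criterion already permits the underlying graphs to have different v-structures. We therefore claim no novelty for the phenomenon in Section 3, which is an instance of context-specific independence (Boutilier et al. 1996). Our Lemma 2 is a version of their outcome-by-outcome comparison. We prove it with the likelihood argument of Duarte, Marigliano and Sturmfels and a counting device from Studený, Hemmecke and Lindner (2010).

Our question differs because only the diagrams are given, and the information structures range over everything consistent with them. We know of no earlier correct characterization or complexity bound for this question. Hardness results for context-specific models, such as that of Tikka, Hyttinen and Karvanen (2019), take the contexts as part of the input.

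For Bayesian networks, Verma and Pearl (1990) give the skeleton and v-structure criterion. Chickering (1995) connects equivalent networks by reversing each arrow at most once, and finds the irreversible arrows in polynomial time. Our sorting procedure follows his approach. One of our reductions adapts the matching cuts of Chvátal (1984). Hearn and Demaine (2005) prove PSPACE-completeness for a different arrow-reversal problem. Our PSPACE reduction is closer to the use of temporary hypotheses in Statman (1979).

## 3 Examples and intuition

Player 0 is Nature and publicly chooses a market $a_0\in\{1,2\}$. Firms 1, 2 and 3 each choose an action in $\{0,1\}$. All firms observe $a_0$.

- In $\Gamma$, firms 1 and 2 move without seeing each other. Firm 3 then moves, having seen the action of firm $a_0$ only.
- In $\Gamma'$, firm 3 moves first. Firm $a_0$ sees its action, and the remaining firm sees no firm's action.

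Both forms generate exactly the distributions under which, given $a_0=f$, the pair $(a_f,a_3)$ is independent of the remaining firm's action. So they are empirically equivalent. Each IOD has arrows from 0 to all three firms. The other arrows are

$$1\to3\leftarrow2\quad\text{in }\Gamma,\qquad\qquad 1\leftarrow3\to2\quad\text{in }\Gamma'.$$

The first diagram has a v-structure and the second has none.

PR's proof assumes that some strategy profile displays every dependence allowed by the IOD (their footnote 11). In $\Gamma$ none does, because $a_1$ and $a_2$ are always independent given $(a_0,a_3)$. The sufficiency half of their proposition is unaffected. So is its restriction to forms of *semi-perfect information*, in which each player observes her parents' actions exactly.

Now let $\hat\Gamma$ and $\hat\Gamma'$ be the semi-perfect forms with these two diagrams. Consecutive members of the list $\hat\Gamma,\Gamma,\Gamma',\hat\Gamma'$ are independence equivalent. The two ends are not. In $\hat\Gamma$, firms 1 and 2 can toss fair coins while firm 3 plays their sum modulo 2, and this distribution does not factorize according to the second diagram.

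## 4 The framework

### 4.1 Game forms

Let $N$ be a set of $n$ players. Player $k$ has a finite action set $A_k$ with $|A_k|\ge2$, and $\mathbf A=\prod_kA_k$. (A player with one action is isolated in every IOD and can be dropped.) Players keep their names when the order of play changes.

For $S\subseteq\mathbf A$, let $\operatorname{dep}(S)$ be the set of players $i$ such that changing $a_i$ alone can change whether $a\in S$. Membership in $S$ is determined by the actions of the players in $\operatorname{dep}(S)$.

A *game form* $\Gamma$ consists of an order on $N$ and, for each $k$, a partition $\mathcal X_k$ of $\mathbf A$ into information sets. For each $I\in\mathcal X_k$, the players in $\operatorname{dep}(I)$ must precede $k$. Write $I_k(a)$ for the member of $\mathcal X_k$ containing $a$.

A behavior strategy profile assigns a distribution $\theta_k(\cdot\mid I)$ on $A_k$ to each $I\in\mathcal X_k$. It generates

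$$\mu(a)=\prod_{k\in N}\theta_k\big(a_k\mid I_k(a)\big).$$

Let $M(\Gamma)$ be the set of these distributions.

### 4.2 Diagrams and equivalence

The IOD of $\Gamma$ is the directed acyclic graph (DAG) in which $i\to k$ when $i\in\operatorname{dep}(I)$ for some $I\in\mathcal X_k$. The *skeleton* of a DAG is its set of undirected edges. A *v-structure* is a configuration $u\to k\leftarrow v$ with $u$ and $v$ distinct and nonadjacent.

Let $\operatorname{Fac}(G)$ be the set of distributions on $\mathbf A$ that factorize according to the DAG $G$. Equivalently, in any topological order of $G$, each action is independent of the earlier ones given the actions of its parents. A form with IOD $G$ satisfies $M(\Gamma)\subseteq\operatorname{Fac}(G)$.

Let $\Gamma$ and $\Gamma'$ be forms on $\mathbf A$ with IODs $G$ and $H$. They are *empirically equivalent*, written $\Gamma\sim\Gamma'$, if $M(\Gamma)=M(\Gamma')$. They are *independence equivalent*, written $\Gamma\doteq\Gamma'$, if

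$$M(\Gamma)\subseteq\operatorname{Fac}(H)\quad\text{and}\quad M(\Gamma')\subseteq\operatorname{Fac}(G).$$

Thus $\Gamma\doteq\Gamma'$ whenever $\Gamma\sim\Gamma'$ or $G=H$.

## 5 Empirical distributions and local structure

An *$i$-line* is a set of profiles obtained by fixing every action except $a_i$. A *$(u,v)$-plane* is obtained by fixing every action except $a_u$ and $a_v$.

**Lemma 1.** *Let $\Gamma$ have IOD $G$, and suppose $M(\Gamma)\subseteq\operatorname{Fac}(H)$.*

*(a) Players adjacent in $G$ are adjacent in $H$.*

*(b) Suppose $u\to k\leftarrow v$ in $G$, $k\to u$ in $H$, and $u,v$ are distinct and nonadjacent in $H$. On each $(u,v)$-plane, $I_k(\cdot)$ is a function of $a_u$ alone or of $a_v$ alone.*

*(c) Suppose $j\leftarrow i\to k$ in $G$, and $j\to i\leftarrow k$ is a v-structure of $H$. For $J\in\mathcal X_j$ and $K\in\mathcal X_k$, the indicators $1_J$ and $1_K$ never both vary on the same $i$-line.*

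*(d) For an arrow $u\to k$ of $G$ that is reversed in $H$, let $U(u,k)$ consist of $u$ and the $G$-parents of $k$ that are adjacent to $u$ in $H$. If $U(u,k)=\{u\}$, then $u$ is the only $G$-parent of $k$. If $v\to k$ is also reversed, then $U(u,k)\cap U(v,k)\neq\emptyset$.*

For a profile $a$, the *local diagram* $G_a$ of $\Gamma$ gives each player $k$ the parent set $\operatorname{dep}(I_k(a))$. The IOD is the union of the local diagrams.

**Lemma 2.** *If $\Gamma\sim\Gamma'$, then at each profile their local diagrams have the same skeleton and v-structures.*

## 6 What the IOD can refute

### 6.1 Diagrams of empirically equivalent forms

Taking a union of local diagrams preserves agreement of skeletons, but not agreement of v-structures. We must determine which local diagrams can coexist in one form. For a set $D$ of edges, let $G[D]$ be the graph on $N$ that keeps only the arrows of $G$ lying on edges in $D$.

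**Definition 1.** Let $G$ and $H$ have the same skeleton $E$. A *cover* of $(G,H)$ is a nonempty list $D_1,\dots,D_m$ of subsets of $E$ such that:

- (C1) $D_1\cup\dots\cup D_m=E$;
- (C2) $G[D_t]$ and $H[D_t]$ have the same v-structures for every $t$;
- (C3) for all $s$ and $t$, possibly equal, every player with a parent in $G$ has a parent in $G[D_s\cap D_t]$.

**Proposition 1.** *Two DAGs $G$ and $H$ on $N$ are the IODs of empirically equivalent forms on some finite action space if and only if they have the same skeleton $E$ and $(G,H)$ has a cover. The cover can be chosen with $m\le\max\{1,|E|\}$. Given a cover with $m$ members, such forms exist on every action space with at least $\max\{2,m\}$ actions per player.*

The next result locates the failure of PR's test.

**Corollary 1.** *The following are equivalent for an undirected graph $E$ on $N$.*

*(i) Independence equivalent forms whose IODs have skeleton $E$ always have the same v-structures.*

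*(ii) The same holds for empirically equivalent forms.*

*(iii) Every connected component of $E$ is complete or triangle-free.*

In general, the exact test is hard to apply. In the following problems the input consists of graphs only.

**Proposition 2.** *With finite action sets left free, both of these problems are NP-complete.*

*(a) Given DAGs $G$ and $H$, decide whether they are the IODs of empirically equivalent forms.*

*(b) Given a DAG $G$ and one of its arrows, decide whether some form with IOD $G$ is empirically equivalent to a form whose IOD reverses that arrow.*

*Problem (b) is NP-hard for graphs of maximum degree six, whether or not actions are required to be binary. Both problems remain NP-hard with independence equivalence in place of empirical equivalence.*

### 6.2 Repairing independence equivalence

**Definition 2.** A *flip* reverses one arrow $i\to j$ of a DAG. The result must be acyclic, and one of the following must hold:

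1. $i$ and $j$ have a common parent;
2. $i$ has no parent and is the only parent of $j$.

The inverse of a flip is a flip. Chickering's rule for Bayesian networks requires $i$ and $j$ to share *all* their other parents. Here one shared parent suffices.

**Proposition 3.** *Fix $\mathbf A$. For forms $\Gamma$ and $\Gamma'$ on $\mathbf A$ with IODs $G$ and $H$, the following are equivalent.*

*(i) A chain of forms on $\mathbf A$ joins $\Gamma$ to $\Gamma'$, with consecutive forms independence equivalent.*

*(ii) A chain of forms on $\mathbf A$ joins $\Gamma$ to $\Gamma'$, with consecutive forms either empirically equivalent or having the same IOD.*

*(iii) A sequence of flips turns $G$ into $H$.*

*If $\Gamma\doteq\Gamma'$, at most $\binom n2$ flips are needed.*

By (ii), a property of the IOD is invariant under empirical equivalence exactly when it is invariant under flips. The flip classes are thus the best possible classification of diagrams.

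**Proposition 4.** *Deciding whether two DAGs are joined by flips is PSPACE-complete. For every $p\ge1$, there are two DAGs on $n=18p+7$ nodes that are joined by flips, but not by fewer than $2^p$ flips.*

By Proposition 3, any chain of independence equivalences between forms with these two diagrams has at least $2^p/\binom n2$ steps.

## 7 Discussion

The lower bounds measure difficulty in the size of the diagrams. They do not conflict with the criteria in Section 2, which compare two fully specified information structures. They concern a researcher whose hypothesis says who may influence whom and leaves open what is observed in which circumstances. If she assumes semi-perfect information, PR's test is valid.

Three questions remain open here. We characterize the diagram pairs joined by one empirical equivalence and those joined by a chain of independence equivalences. For a single independence equivalence we prove hardness but give no exact criterion. Our reduction for Proposition 2(a) lets action sets grow, so it does not settle the binary case of that problem. Finally, the graphs in Proposition 4 have unbounded degree.

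## 8 Conclusions

An IOD merges influences that may never operate together. Its skeleton is nevertheless determined by the form's set of empirical distributions. What can be learned about its arrows is described exactly by covers, for comparisons of two diagrams, and by flips, for classification. The first description is NP-complete to check and the second is PSPACE-complete. Under the usual complexity assumptions, a test that is both exact and fast requires restrictions on the diagrams or on what players observe.

## A Orders and exchanges

An *exchange* swaps two consecutive nodes in an order. The nodes that precede both are said to be *in front*. The words "adjacent" and "neighbor" always refer to a graph.

Given orders $\tau$ and $\sigma$, the *sorting sequence* starts at $\tau$. The players take turns, from last to first in $\sigma$. At her turn, a player moves right by exchanges until she reaches her position in $\sigma$. Players who have not had a turn remain in their $\tau$-order, and each pair is exchanged at most once. When $i$ passes $j$, we have $i<_\tau j$ and $j<_\sigma i$, and the set in front is

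$$B(i,j)=\{k:\ k<_\tau j\text{ and }k<_\sigma i\}.\tag{1}$$

Fix an undirected graph $E$. Each order orients $E$ from earlier to later nodes. Call an exchange *legal* if the two nodes are nonadjacent, or have a common neighbor in front, or both have no neighbor in front.

A legal exchange either leaves the orientation unchanged or performs a flip. Conversely, suppose $i\to j$ can be flipped. There is no other directed path from $i$ to $j$, so contracting the arrow leaves a DAG. Hence some topological order has $j$ immediately after $i$, and their exchange is legal. Moreover, the sorting sequence between two topological orders of one DAG exchanges only nonadjacent nodes. This proves the following.

**Lemma 3.** *Let $G$ and $H$ have skeleton $E$ and topological orders $\tau$ and $\sigma$. The flip sequences from $G$ to $H$ are exactly the sequences of orientations obtained, after deleting consecutive repetitions, from sequences of legal exchanges leading from $\tau$ to $\sigma$.*

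We use three standard complexity facts. Satisfiability is NP-complete for conjunctions of clauses with three distinct variables each (Garey and Johnson 1979). Truth of a quantified Boolean formula with a conjunctive normal form matrix is PSPACE-complete (Stockmeyer and Meyer 1973). Nondeterministic polynomial space equals PSPACE (Savitch 1970).

## B Proofs

### B.1 Lemma 1

Suppose the players outside a set $T$ play fixed actions. Constants can be deleted from conditional independence statements, so the law of $a_T$ factorizes according to the subgraph of $H$ induced by $T$. We call this *freezing* outside $T$.

(a) Let $i\to k$ in $G$. Choose $I\in\mathcal X_k$ and an $i$-line on which $1_I$ varies. Freeze outside $\{i,k\}$ on that line. Let $i$ play uniformly, and let $k$ play one action on $I$ and another off $I$. Their actions are dependent, so they are adjacent in $H$.

(b) Fix a plane and $I\in\mathcal X_k$, and freeze outside $\{u,v,k\}$ on that plane. Let $u$ and $v$ play uniformly. Let $k$ play a fixed action $\alpha$ with probability $1/2$ on $I$ and $1/4$ elsewhere. Given $a_k=\alpha$, the law of $(a_u,a_v)$ is proportional to $2^{1_I}$.

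The induced subgraph of $H$ makes $a_u$ and $a_v$ independent given $a_k$. Hence $1_I=f(a_u)+g(a_v)$ on the plane, for some $f$ and $g$. If both varied, the sum would take at least three values. So each information set meets the plane in a union of rows or a union of columns. Rows meet columns and distinct information sets are disjoint, so one of the two descriptions applies to all of them.

(c) Suppose both indicators vary on one $i$-line. Some pair of actions of $i$ is then separated by both. Indeed, take a pair separated by $J$. If $K$ does not separate it, take a third action on the other side of $K$; it is separated by $J$ from one of the first two.

Freeze outside $\{i,j,k\}$ on the line, and let $i$ mix equally over this pair. Let $j$ and $k$ each use two actions to report $1_J$ and $1_K$. By (a), neither report depends on the other player's action. So $a_j$ and $a_k$ each reveal $a_i$ and are dependent. The induced subgraph of $H$ makes them independent, a contradiction.

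(d) Take a $u$-line on which $I_k$ varies. By (b), changing the action of a parent of $k$ outside $U(u,k)$ gives a line on which $I_k$ is the same function of $a_u$. Changing the action of a non-parent does so too. Repeating these changes shows that there is an assignment of actions to $U(u,k)\setminus\{u\}$ under which $I_k$ is a nonconstant function of $a_u$ alone.

If $U(u,k)=\{u\}$, the assignment is empty and $u$ is the only parent. If $U(u,k)$ and $U(v,k)$ were disjoint, we could impose both assignments while leaving $a_u$ and $a_v$ free. Then $I_k$ would be a nonconstant function of $a_u$ alone and also a function of $a_v$ alone, which is impossible. ■

### B.2 Lemma 2

Take positive weights $(w_a)_{a\in\mathbf A}$. Put $w(S)=\sum_{a\in S}w_a$ and $I_k^+(a)=\{b\in I_k(a):b_k=a_k\}$. The likelihood $\prod_a\mu(a)^{w_a}$ is a product of multinomial likelihoods, one per information set. Its unique maximizer on $M(\Gamma)$ is therefore

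$$\mu(a)=\prod_k\frac{w(I_k^+(a))}{w(I_k(a))}.$$

Write $J_k(a)$ and $J_k^+(a)$ for the corresponding sets in $\Gamma'$. The two maximizers agree, so for each $a$ we have the polynomial identity

$$\prod_kw(I_k^+(a))\,w(J_k(a))=\prod_kw(J_k^+(a))\,w(I_k(a)).$$

Distinct nonempty sets give non-proportional linear forms. By unique factorization, the two sides list the same sets with the same multiplicities.

For $T\subseteq N$, count the listed sets $S$ with $T\subseteq\operatorname{dep}(S)$. Since $\operatorname{dep}(I_k^+(a))=\operatorname{dep}(I_k(a))\cup\{k\}$, the number

$$\#\{k\in T:\ T\setminus\{k\}\subseteq\operatorname{dep}(I_k(a))\}$$

is the same in both forms. For $|T|=2$ it indicates adjacency in the local diagram. When $T$ induces a three-node path, it indicates whether that path is a v-structure. ■

### B.3 Proposition 1

*Necessity.* Let $\Gamma\sim\Gamma'$, and let $D_a$ be the common skeleton of their local diagrams at $a$. Both IODs have skeleton $E=\bigcup_aD_a$. The local diagrams are $G[D_a]$ and $H[D_a]$, so Lemma 2 gives (C2).

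Suppose $k$ has a parent in $G$. Each of her information sets $I$ is then a nonempty proper subset of $\mathbf A$, so $\operatorname{dep}(I)\neq\emptyset$. Two nonempty events that depend on disjoint sets of players must intersect. Hence $\operatorname{dep}(I)\cap\operatorname{dep}(I')\neq\emptyset$ for all $I,I'\in\mathcal X_k$, which is (C3). Finally, keep one $D_a$ for each edge, or a single one if $E=\emptyset$.

*Sufficiency.* Take topological orders $\tau$ of $G$ and $\sigma$ of $H$. We build a form at every stage of the sorting sequence. At stage $l$, let $P_t^l(k)$ be the set of $D_t$-neighbors of $k$ that precede $k$. For the exchange in which $i$ passes $j$, between stages $l$ and $l+1$, put $W=\{t:\{i,j\}\in D_t\}$.

**Step 1 (parent sets).** For $t\in W$, the players $i$ and $j$ have the same $D_t$-neighbors in front. To see this, use (1). A neighbor $k$ of $j$ alone would give the v-structure $k\to j\leftarrow i$ in $G[D_t]$, although $j\to i$ in $H$. A neighbor $k$ of $i$ alone would give the v-structure $k\to i\leftarrow j$ in $H[D_t]$, although $i\to j$ in $G$. Both contradict (C2). Thus, for $t\in W$,

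$$P_t^{l+1}(j)=P_t^l(i),\qquad P_t^l(j)=P_t^l(i)\cup\{i\},\qquad P_t^{l+1}(i)=P_t^l(i)\cup\{j\}.\tag{2}$$

No other parent set changes.

**Step 2 (intersection).** We claim that, for each $l$ and $k$, either all the sets $P_t^l(k)$ are empty, or any two of them, equal or not, intersect. At stage 0 this follows from (C3). An exchange with $W=\emptyset$ changes nothing, so suppose $W\neq\emptyset$.

Suppose first that all $P_t^l(i)$ are empty. Then $P_s^l(j)=\{i\}$ for $s\in W$. By induction every $P_t^l(j)$ contains $i$, so $W=\{1,\dots,m\}$. After the exchange, all of $j$'s sets are empty and all of $i$'s equal $\{j\}$.

Otherwise $i$'s sets intersect pairwise, and they only grow. The sets of $j$ also intersect pairwise before the exchange. An intersection $P_s^l(j)\cap P_t^l(j)$ loses an element only if $s,t\in W$. By (2) it then becomes $P_s^l(i)\cap P_t^l(i)$, which is nonempty. This proves the claim.

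**Step 3 (information sets).** Label $m$ of each player's actions $1,\dots,m$. Define the *marked cells*

$$S_t^l(k)=\{a:\ a_h=t\text{ for all }h\in P_t^l(k)\}.$$

Then $\operatorname{dep}(S_t^l(k))=P_t^l(k)$. By Step 2, the marked cells of $k$ at a given stage either all equal $\mathbf A$ or are pairwise disjoint.

At the stage when $k$'s turn begins, let her partition consist of her distinct marked cells and, if it is nonempty, the complement of their union. Define her partitions at the other stages as follows. For the exchange in which $i$ passes $j$, put

$$\mathcal S=\{S_t^l(i):t\in W\}=\{S_t^{l+1}(j):t\in W\}.$$

Obtain $\mathcal X_i^{l+1}$ from $\mathcal X_i^l$ by splitting each member of $\mathcal S$ according to $a_j$. Obtain $\mathcal X_j^l$ from $\mathcal X_j^{l+1}$ by splitting each member of $\mathcal S$ according to $a_i$. All other partitions agree at stages $l$ and $l+1$. A player is passed only before her turn begins and passes others only afterwards. So these rules determine her partitions forward and backward from that stage.

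By induction in each direction, $\mathcal X_k^l$ contains every marked cell $S_t^l(k)$, and all its members depend only on $\bigcup_tP_t^l(k)$. Indeed, for $t\in W$ the new marked cell is one of the pieces, by (2). If $W$ is nonempty and $t\notin W$, we are in the second case of Step 2. The marked cells are then disjoint, so the one with index $t$ is not split. The parent sets only grow in the direction of construction, and each new piece depends on one of the new parent sets.

We obtain a game form $\Gamma^l$ in whose IOD the parent set of $k$ is exactly $\bigcup_tP_t^l(k)$. By (C1), the first form has IOD $G$ and the last has IOD $H$.

**Step 4 (equivalence).** Compare $\Gamma^l$ and $\Gamma^{l+1}$. On each $S\in\mathcal S$, the factors of $i$ and $j$ multiply to an arbitrary distribution on $A_i\times A_j$. One form writes it as $q_S(a_i)q_S(a_j\mid a_i)$ and the other as $q_S(a_j)q_S(a_i\mid a_j)$. These parameters are used nowhere else. All remaining information sets are the same events in both forms. Hence $M(\Gamma^l)=M(\Gamma^{l+1})$. ■

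### B.4 Corollary 1

We first record a special case of Proposition 1.

**Lemma 4.** *Let the DAG $H$ arise from $G$ by reversing a set $R$ of arrows, no two of which share an endpoint. Suppose the endpoints of each $e\in R$ have a common parent $c_e$ in $G$. Then $G$ and $H$ are the IODs of empirically equivalent forms on every action space.*

*Proof.* Let $D_1=E\setminus R$. Let $D_2$ consist of $R$, the two edges from $c_e$ to the endpoints of $e$ for each $e\in R$, and all arrows whose head is not an endpoint of a member of $R$.

The two orientations agree on $D_1$. On $D_2$, the parents of an endpoint of $e$ lie in the triangle formed by $e$ and $c_e$, and every other node has the same parents in both orientations. This gives (C2). Each endpoint of $e$ has the parent $c_e$ in both sets, and every other node keeps all its parents. This gives (C3), and (C1) is clear. Apply Proposition 1 with $m=2$. ■

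In the corollary, (i) implies (ii) because $\sim$ implies $\doteq$.

Suppose (iii) fails. In a component that contains a triangle and is not complete, take a maximal clique with at least three nodes. Some node $d$ outside it is adjacent to a member $i$ and, by maximality, nonadjacent to a member $j$. Let $c$ be a third member. Orient $E$ by an order beginning $c,d,i,j$. Reversing $i\to j$ preserves acyclicity and creates the v-structure $d\to i\leftarrow j$. By Lemma 4, (ii) fails.

Suppose (iii) holds and $\Gamma\doteq\Gamma'$. A v-structure $u\to k\leftarrow v$ of either IOD lies in a triangle-free component. By the first assertion of Lemma 1(d), neither arrow is reversed in the other IOD. So (i) holds. ■

### B.5 Proposition 2

Both problems are in NP by Proposition 1. A certificate is a cover, together with $H$ in case (b).

**Problem (a).** Take a formula with clauses $C_1,\dots,C_q$, viewed as subsets of the set $\Lambda$ of all literals. The players are $c,d,i,j,k_1,\dots,k_q$ and the literals. Join all pairs in $\Lambda\cup\{c,i,j\}$ except complementary literals. Join $d$ to $i$, and join each $k_f$ to the members of $C_f\cup\{d,i\}$. Fix an order on $\Lambda$, and orient this graph by the orders

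$$G:\ c,d,\Lambda,i,j,k_1,\dots,k_q,\qquad\qquad H:\ c,d,j,\Lambda,k_1,\dots,k_q,i.$$

The reversed edges are $\{i,j\}$, the edges $\{\ell,j\}$ for $\ell\in\Lambda$, and the edges $\{i,k_f\}$.

*A satisfying assignment gives a cover.* Let $Q$ be a clique, and let each member of $T$ be a parent of each member of $Q$ in both graphs. Let $D(Q,T)$ consist of the edges within $Q$, the edges from $T$ to $Q$, and the unreversed arrows with head outside $Q$.

Such a set satisfies (C2). A node outside $Q$ has the same parents in both orientations, and two nonadjacent parents of a node in $Q$ must both lie in $T$.

Let $L$ be the set of true literals. Use the sets

$$D(\emptyset,\emptyset),\qquad D(\{\ell,j\},\{c\}),\qquad D(\{i,k_f\},C_f\cup\{d\}),\qquad D(L\cup\{i,j\},\{c\}),$$

for all $\ell$ and $f$. They satisfy (C1). In each of them, $c$ is a parent of $j$ and of every literal, and $d$ is a parent of every $k_f$. The $G$-parent sets of $i$ are $\Lambda\cup\{c,d\}$, the sets $C_f\cup\{d\}$, and $L\cup\{c\}$. These intersect pairwise because $L$ meets every clause. So (C3) holds.

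*A suitable form gives a satisfying assignment.* We assume only that some $\Gamma$ with IOD $G$ has $M(\Gamma)\subseteq\operatorname{Fac}(H)$, which covers both notions of equivalence. A *difference in coordinate $h$* of a function is its value at one action of $h$ minus its value at another. Differences in distinct coordinates commute.

Choose $J\in\mathcal X_j$ with $i\in\operatorname{dep}(J)$. Let $L\subseteq\Lambda$ be maximal such that some iterated difference $\gamma$ of $1_J$, taken once in each coordinate of $L\cup\{i\}$, is not identically zero. By maximality, $\gamma$ depends on no literal's action. It does not depend on $a_d$ either, since $d$ is not a parent of $j$. By Lemma 1(b), mixed differences of $1_J$ in two complementary literals vanish. So $L$ contains no complementary pair.

Suppose $L\cap C_f=\emptyset$. Choose $K\in\mathcal X_{k_f}$ whose indicator varies on the $i$-line through some profile $b$. Since $\operatorname{dep}(K)\subseteq C_f\cup\{d,i\}$, it varies on every $i$-line that agrees with $b$ on $C_f\cup\{d\}$. By Lemma 1(c), $1_J$ is constant on each of these lines. Thus $\gamma$ vanishes whenever the players in $C_f\cup\{d\}$ act as in $b$. But $\gamma$ does not depend on their actions, so it vanishes identically, a contradiction. Hence $L$ meets every clause and the formula is satisfiable.

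**Problem (b).** Take a formula on $x_1,\dots,x_p$ with $q$ clauses, each on three distinct variables. Create nodes $i$ and $j$, a node for each literal, and a node $w_h$ for each variable. For clause $f$, create nodes $b_f,b_f'$ and occurrence nodes $o_{f1},o_{f2},o_{f3}$. Draw the following *loose* arrows, for all $f$ and $h$:

$$i\to j,\quad b_f\to o_{f1},\quad b_f\to b_f',\quad b_f'\to o_{f2},\quad b_f'\to o_{f3},\quad x_h\to w_h,\quad \neg x_h\to w_h.$$

Draw *tight* arrows along the paths $i\to b_1\to\dots\to b_q$ and $w_1\to\dots\to w_p\to j$. For each literal, also draw a tight path that runs through its occurrence nodes in clause order and ends at the literal.

The graph so far is acyclic. It is also triangle-free. The nodes off the literal paths induce a tree, and different literal paths are not joined. Each node on a literal path has exactly one neighbor in the tree, and these neighbors are distinct along the path.

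For each loose arrow $e$, add a node $c_e$ with arrows to its two endpoints. The resulting DAG $G$ has maximum degree at most six. The specified arrow is $i\to j$.

*A satisfying assignment gives a reversal.* Let $S$ consist of $i$, all $b_f$, the true literals, their occurrence nodes, and those $b_f'$ for which the second or third literal of clause $f$ is true. No tight arrow leaves $S$. At most one arrow leaves $S$ from each node of $S$, and at most one enters each outside node from $S$. So the arrows leaving $S$ are loose and share no endpoints, and they include $i\to j$.

After they are reversed, all arrows between $S$ and its complement point into $S$, so the graph is acyclic. Lemma 4 gives empirically equivalent forms with binary actions.

*A reversal gives a satisfying assignment.* Suppose $\Gamma\doteq\Gamma'$, on any action space, with IODs $G$ and $H$ and with $j\to i$ in $H$. The skeletons agree by Lemma 1(a). A tight arrow lies in no triangle, and its head has a further parent $c_e$. By Lemma 1(d), it is not reversed. The only common neighbor of the endpoints of a loose arrow $e$ is $c_e$. Lemma 1(d), applied to $\Gamma$ and to $\Gamma'$, therefore shows that no two reversed arrows share a head or share a tail.

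Let $S$ consist of $i$ and its descendants in $H$. Then $j\notin S$, and every arrow of $G$ leaving $S$ is reversed. The tight paths force every $b_f$ into $S$ and every $w_h$ out of it. Hence $S$ contains at most one of $x_h$ and $\neg x_h$. It contains $o_{f1}$ or $b_f'$, and in the latter case it contains $o_{f2}$ or $o_{f3}$. By the tight paths, it then contains a literal of clause $f$. So the formula is satisfiable. ■

### B.6 Proposition 3

Clearly (ii) implies (i). To see that (iii) implies (ii), it suffices to realize each flip by two empirically equivalent forms on $\mathbf A$. Lemma 4 does this for flips of the first kind. A flip of the second kind changes no v-structure, so the single set $E$ is a cover.

It remains to show that $\Gamma\doteq\Gamma'$ gives a sequence of at most $\binom n2$ flips. The skeletons agree by Lemma 1(a). Take topological orders $\tau$ of $G$ and $\sigma$ of $H$. We show that every exchange in the sorting sequence is legal.

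Suppose $i$ passes a neighbor $j$, they have no common neighbor in $B=B(i,j)$, and one of them has a neighbor in $B$. Formula (1) is symmetric under interchanging $(\Gamma,\tau,i)$ with $(\Gamma',\sigma,j)$. So we may assume that the set $V$ of neighbors of $j$ in $B$ is nonempty. Put $T=\{k:k\le_\sigma i\}$. The $G$-parents of $j$ are $i$, the members of $V$, and a set $O$ disjoint from $T$.

In $\Gamma$, let every player except $j$ ignore her information. Let those in $O$ play according to a product distribution $\rho$, and let the others play uniformly. Let $j$ play a fixed action $\alpha$ with probability $x_I\in(0,1)$ at each $I\in\mathcal X_j$. At $a_j=\alpha$, the probability of $a_T$ is a constant multiple of

$$f(a_i,a_V)=\sum_{a_O}\rho(a_O)\,x_{I_j(a)}>0.$$

The distribution factorizes according to $H$, and no member of $V$ is adjacent to $i$. So the law of $a_i$ given $a_{T\setminus\{i\}}$ does not depend on $a_V$. As a matrix with rows $a_i$ and columns $a_V$, $f$ therefore has rank one.

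Replacing each $x_I$ by $(1+x_I)/2$ shows that the matrix with entries $1+f(a_i,a_V)$ also has rank one. Write $f=\xi\eta^{\mathsf T}$. If neither $\xi$ nor $\eta$ were constant, $\mathbf 1\mathbf 1^{\mathsf T}+\xi\eta^{\mathsf T}$ would have rank two. So, for every such $(\rho,x)$, $f$ is constant in $a_i$ or constant in $a_V$.

Since $i$ is a parent of $j$, the difference between some two entries in one column of $f$ is a polynomial in $(\rho,x)$ that does not vanish identically on the parameter set. To see this, take $\rho$ to be a suitable point mass and the $x_I$ distinct. Since $V$ contains a parent of $j$, the same holds for two entries in one row. The parameter set is convex, so the product of these two polynomials is nonzero somewhere on it. At that point $f$ varies in both arguments, a contradiction. ■

### B.7 Proposition 4

A flip sequence can be guessed one step at a time while storing a single graph. So the problem is in PSPACE.

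For hardness, take a formula $Q_1x_1\cdots Q_px_p\,\psi$, where $\psi$ is a nonempty conjunction of nonempty clauses. Let $\Lambda$ be the set of $2p$ literals. We build a graph in which the literals preceding a node represent the hypotheses it currently relies on.

**Step 1 (gates).** We list *gates* in the order below. Each gate $v$ has a *scope* $\Lambda_v\subseteq\Lambda$ and its own set of *keys*. Each key $k$ *requires* a nonempty set $R_k$ of earlier gates.

1. Each literal $\ell$ has an input gate $e_\ell$, with scope $\{\ell\}$ and no keys.
2. Each clause has a gate with scope $\Lambda$. For each literal $\ell$ in the clause, it has a key requiring $\{e_\ell\}$.
3. The gate $g_p$ has scope $\Lambda$ and one key, which requires all clause gates.
4. For $h=p,\dots,1$, add three gates. For each $\ell\in\{x_h,\neg x_h\}$, the gate $u_\ell$ has scope $\Lambda\setminus\{\ell\}$ and one key requiring $\{g_h\}$. The gate $g_{h-1}$ has scope $\Lambda$. If $Q_h=\forall$, it has one key requiring both of these gates $u_\ell$. If $Q_h=\exists$, it has two keys, one requiring each.

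For $L\subseteq\Lambda$, let $\varphi_{e_\ell}(L)$ mean $\ell\in L$. For the other gates, define

$$\varphi_v(L)=\bigvee_{k\text{ a key of }v}\ \bigwedge_{g\in R_k}\varphi_g\big(L\cup(\Lambda\setminus\Lambda_v)\big).\tag{3}$$

Each $\varphi_v$ is monotone, is true at $\Lambda$, and depends only on $L\cap\Lambda_v$. The statement $\varphi_{g_p}(L)$ says that $L$ meets every clause. The statement $\varphi_{g_{h-1}}(L)$ is the conjunction or disjunction, according to $Q_h$, of $\varphi_{g_h}(L\cup\{x_h\})$ and $\varphi_{g_h}(L\cup\{\neg x_h\})$. Hence $\varphi_{g_0}(\emptyset)$ is the truth value of the quantified formula.

**Step 2 (the graphs).** The nodes are the literals, the gates, the keys, a *relay* $r_k$ for each key $k$, and four further nodes $y,y',z,w$. The edges are:

- from each gate to the literals in its scope and to its own keys;
- from each key to every literal;
- from each relay $r_k$ to $k$ and to the gates in $R_k$;
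- from $w$ to every literal and every key;
- from $z$ to $y$, $y'$, every gate and every key.

The order $\tau$ starts with $y,y',z,w$, followed by the literals. The gates follow as listed, and each gate is immediately followed by $r_k,k$ for each of its keys $k$. Obtain $\sigma$ from $\tau$ by moving $g_0$ to fifth place. Let $G$ and $H$ be the orientations given by $\tau$ and $\sigma$. This construction takes polynomial time.

In $G$, a literal has the single parent $w$. A gate $v$ has parent set $\Lambda_v\cup\{z\}$, and a relay $r_k$ has parent set $R_k$. A key $k$ of $v$ has parent set $\Lambda\cup\{z,w,v,r_k\}$.

By Lemma 3, it suffices to show that legal exchanges lead from $\tau$ to $\sigma$ if and only if $\varphi_{g_0}(\emptyset)$ holds.

**Step 3 (reachability implies truth).** Let $L_v$ be the set of literals preceding gate $v$ in the current order. We claim that legal exchanges preserve three properties, all of which hold at $\tau$.

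- (I1) Both $y$ and $y'$ precede $z$, and $z$ precedes all gates and keys.
- (I2) For each key $k$, the gates in $R_k$ precede $r_k$, and $r_k$ precedes $k$.
- (I3) $\varphi_v(L_v)$ holds for every gate $v$.

To violate (I1), an exchange must involve $z$ and one of its neighbors. At least one of $y,y'$ is then in front. No other neighbor of $z$ is in front, and $y,y'$ are adjacent only to $z$. So the exchange is illegal.

To violate (I2), an exchange must involve a relay and one of its neighbors. The neighbors of a relay are pairwise nonadjacent, so the two nodes have no common neighbor. The gate or key involved has its neighbor $z$ in front. So this exchange is also illegal.

Property (I3) is threatened only when a gate $v$ moves ahead of a literal $\ell\in\Lambda_v$. Since $z$ is in front, legality requires a common neighbor in front. The only common neighbors of $v$ and $\ell$ are the keys of $v$, so some such key $k$ is in front. By (I2), every $g\in R_k$ is in front too. After the exchange we thus have $L_g\subseteq L_v$, and $\varphi_g(L_g)$ still holds. Monotonicity and (3) give $\varphi_v(L_v)$.

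At $\sigma$ we have $L_{g_0}=\emptyset$. So if $\sigma$ is reachable, the formula is true.

**Step 4 (truth implies reachability).** In this step we use only exchanges of nodes that are nonadjacent or have a common neighbor in front. Such exchanges remain available when the set in front grows.

Let $Z=\{y,y',z,w\}$. For a node set $F\supseteq Z$, place $F$ first and the other nodes after it in their $\tau$-order. Write $F\vdash v$ if $v\in F$, or if such exchanges among the nodes outside $F$ can put $v$ directly after $F$, with the rest in their $\tau$-order. The order within $F$ is irrelevant. Three rules hold.

- (R1) If $F$ contains all $G$-parents of $v$, then $F\vdash v$.
- (R2) If $F\vdash v$ and $F\subseteq F'$, then $F'\vdash v$.
- (R3) Suppose $u\ne v$, $F\vdash u$ and $F\cup\{u\}\vdash v$. If $u$ and $v$ are nonadjacent or have a common neighbor in $F$, then $F\vdash v$.

For (R1), move $v$ left past non-neighbors. For (R2), delete the nodes of $F'\setminus F$ from the sequence of orders and keep them in front.

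Rule (R3) is immediate if $u$ or $v$ lies in $F$. Otherwise, first reach the order that begins $F,u,v$ and has the rest in their $\tau$-order. Exchange $u$ and $v$. By (R2), $F\cup\{v\}\vdash u$, and running that sequence backward returns $u$ to its place. We call an application of (R3) *removing* $u$.

We prove by induction along the list of gates that

$$F\supseteq Z\ \text{ and }\ \varphi_v(F\cap\Lambda)\quad\Longrightarrow\quad F\vdash v.\tag{4}$$

For input gates this is (R1). For any other gate $v$, choose a key $k$ that makes (3) true at $F\cap\Lambda$. Put

$$F_1=F\cup(\Lambda\setminus\Lambda_v),\qquad F_2=F_1\cup R_k,\qquad F_3=F_2\cup\{r_k\},\qquad F_4=F_3\cup\{k\}.$$

By induction, $F_1\vdash g$ for all $g\in R_k$. By (R1), $F_2\vdash r_k$, and $Z\vdash\ell$ for every literal $\ell$. Rule (R2) extends these statements to larger sets.

We next show that $F_3\vdash k$. Rule (R1) gives $F_3\cup\Lambda\cup\{v\}\vdash k$ and $F_3\cup\Lambda\vdash v$. Remove $v$, using the common neighbor $z$. Then remove the literals outside $F_3$ one at a time, using the common neighbor $w$.

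Finally, (R1) gives $F_4\cup\Lambda\vdash v$. Remove the literals outside $F_4$, using the common neighbor $k$. Remove $k$, using the common neighbor $z$. Then remove $r_k$, the gates of $R_k$, and the literals of $F_1\setminus F$, in that order; none of these is adjacent to $v$. This proves (4).

If the formula is true, (4) gives $Z\vdash g_0$, which says that $\sigma$ is reachable. This completes the proof of PSPACE-completeness.

**Step 5 (length).** Let every quantifier be universal, and let $\psi=\bigwedge_h(x_h\vee\neg x_h)$. The formula is true. There are $2p$ literals, $6p+1$ gates, $5p+1$ keys, $5p+1$ relays and four further nodes, so $n=18p+7$.

Take any flip sequence from $G$ to $H$, and realize it by legal exchanges from $\tau$ to $\sigma$. Let $\mathcal L$ be the family of values that $L_{g_p}$ takes along the way. Let $\varphi'_{g_p}(L)$ mean that $L$ contains a member of $\mathcal L$, and define $\varphi'_v$ for the later gates by (3).

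Along this sequence, $\varphi'_{g_p}(L_{g_p})$ always holds by definition. The later gates require only $g_p$ and one another, so the proof of (I3) applies to them with $\varphi'$ in place of $\varphi$. Hence $\varphi'_{g_0}(\emptyset)$ holds. That is, each of the $2^p$ truth assignments, viewed as a set of literals, contains a member of $\mathcal L$.

By the original (I3), every member of $\mathcal L$ contains $x_h$ or $\neg x_h$ for each $h$. A member contained in a truth assignment must therefore equal it. So $\mathcal L$ contains all $2^p$ assignments, as well as the initial value $\Lambda$. Since $L_{g_p}$ is the set of literals that are parents of $g_p$, the sequence visits at least $2^p+1$ distinct DAGs. It has at least $2^p$ flips. ■
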